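# FINITE LENGTH OF TWICE AVERAGED BOUNDED ORBITS OF NONEXPANSIVE MAPPINGS AND SEMIGROUPS IN FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded gradient trajectories of convex functions on $\mathbb R^d$ have finite length. Orbits of general nonexpansive semigroups need not, since they may rotate. We prove that averaging removes this obstruction. For a bounded orbit of diameter $D$ of any nonexpansive mapping or semigroup in a $d$-dimensional normed space, the twice iterated Cesàro means trace a path of length at most $c(d)D$. For $0<\varepsilon\le D$, the ordinary Cesàro means have at most $c(d)(D/\varepsilon)\log(2D/\varepsilon)$ fluctuations of size $\varepsilon$. Neither the second averaging nor the logarithm can be omitted in general. If the norm is polyhedral, bounded semigroup orbits themselves have finite length, and the residuals of the Krasnoselskii iteration are summable whenever a fixed point exists. We apply the results to consistent systems of mixed equilibrium, variational inclusion and semigroup fixed point problems in Euclidean space.

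**Keywords:** nonexpansive semigroup, nonlinear ergodic theorem, finite length, self-contracted curve, polyhedral norm, mixed equilibrium problem.

**Mathematics Subject Classification:** 47H09, 47H20, 47H25.

## 1. INTRODUCTION

In what follows $E$ is a real normed space of finite dimension $d$, $H$ is a real Hilbert space, and $F(S)$ is the fixed point set of a mapping $S$. Symbols such as $c(d)$ denote positive constants that depend only on the listed parameters and may change between occurrences.

A mapping is *nonexpansive* if it is 1-Lipschitz. A *nonexpansive semigroup* is a family $\mathscr T=\{T(t):t\ge0\}$ of nonexpansive self-mappings of a set, with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. The first and second *means* of an orbit $u(t)=T(t)x$ are

$$\sigma(t)=\frac1t\int_0^tu(s)\,ds,\qquad \bar\sigma(t)=\frac1t\int_0^t\sigma(s)\,ds. \tag{1.1}$$

A curve or sequence $\sigma$ has *$k$ fluctuations of size $\varepsilon$* if there are times $s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$ with $\|\sigma(t_i)-\sigma(s_i)\|>\varepsilon$ for all $i$.

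**Special Case**

If $\mathscr T$ is the gradient flow of a convex function on Euclidean $\mathbb R^d$, then

$$\operatorname{length}(u)\le c(d)\operatorname{diam}(u). \tag{1.2}$$

This goes back to Manselli and Pucci [16]; see also [8]. Such orbits are *self-contracted*: $s\mapsto\|u(s)-u(t)\|$ is nonincreasing on $[0,t]$. Stepanov and Teplitskaya [18] proved (1.2) for self-contracted curves in finite-dimensional normed spaces. Zolotov [19] and Lebedeva, Ohta and Zolotov [13] treated large classes of metric spaces. General nonexpansive orbits are not self-contracted, and (1.2) fails for a rotation.

Liu, Chang and Zuo [15] used the means $\sigma(t)$ in a viscosity scheme for finding a common solution of a system of mixed equilibrium problems, an inclusion $0\in Bx+Mx$ and the fixed point problem of $\mathscr T$, on a closed convex set $C\subset H$. Their kernels $K_i$ satisfy $\mu_i\|x-y\|\le L_i\|K_i'(x)-K_i'(y)\|$, as one sees by adding two strong convexity inequalities. Since $K_i'$ is also assumed weak-to-strong continuous, bounded subsets of $C$ are relatively compact, and $\dim H<\infty$ if $C$ has an interior point. In finite dimensions one may ask for much more than convergence: does an estimate like (1.2) hold for averaged orbits of arbitrary nonexpansive dynamics? Viscosity regularization does not by itself give one, since Tikhonov paths in the plane can have infinite length [5].

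Convergence of the means is due to Baillon [3] in Hilbert space, in the weak topology, and to Gutman and Pazy [9] for precompact trajectories in Banach space. In infinite dimensions strong convergence can fail even for firmly nonexpansive mappings [4]. For linear contractions, uniform variation and fluctuation bounds were obtained by Jones, Ostrovskii and Rosenblatt [11] and by Avigad and Rute [2]. For Baillon's theorem, Kohlenbach [12] obtained a rate of metastability. We know of no earlier length estimate for the means of general nonexpansive mappings.

For polyhedral norms, such as those of $\ell_1^d$ and $\ell_\infty^d$, bounded orbits are known to approach periodic orbits of bounded period [1, 14, 17]. The general estimate for the residual of the Krasnoselskii iteration is $O(n^{-1/2})$ [7], which is sharp over all normed spaces [6].

The aim of this paper is to answer the question above. We prove the following.

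(a) For every bounded nonexpansive orbit in $E$, the second means satisfy the length bound in (1.2). Up to a factor $c(d)$, the first means obey the same fluctuation bound as those of a plane rotation (Theorem 3.3 and Corollary 3.6).

(b) If the norm is polyhedral, then (1.2) holds for the orbits of every nonexpansive semigroup, with a constant depending only on the number of facets of the unit ball. Bounded orbits of mappings have finite length along a fixed period. The Krasnoselskii residuals are summable and $o(1/n)$ if a fixed point exists (Theorem 3.5 and Corollaries 3.6, 3.7).

Both follow from a quantitative recurrence theorem (Theorem 3.2), which needs neither a potential nor a convex domain. Definition 2.3 is a variant of the angular total boundedness of [13], and the induction in Lemma 3.1 is in the spirit of [18, 19]. The additive chains in Lemma 3.4 are a standard tool in the study of periodic orbits [14, 17]. The main new step is to sample an arbitrary orbit at almost periods in such a way that its failure to be self-contracted can be controlled. Our constants are very large, and we have not tried to optimize them.

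## 2. PRELIMINARIES

Below, $(X,\rho)$ is a metric space.

**Definition 2.1.** A sequence $\{x_n\}_{n\ge0}\subset X$ is *nonexpansive* if $\rho(x_{n+1},x_{k+1})\le\rho(x_n,x_k)$ for all $n,k$. For such a sequence put

$$D_n=\operatorname{diam}\{x_0,\dots,x_n\},\qquad \delta_n(q)=\rho(x_n,x_{n+|q|})\quad(q\in\mathbb Z).$$

Its *recurrence speed* is

$$v_n=\min_{1\le q\le n}\frac{\delta_n(q)}q,\qquad n\ge1. \tag{2.1}$$

Every orbit of a nonexpansive mapping is a nonexpansive sequence.

**Proposition 2.2.** *For a nonexpansive sequence:*

(a) *$\delta_n(q)$ and $v_n$ are nonincreasing in $n$;*

(b) *$\delta_n(a\pm b)\le\delta_n(a)+\delta_n(b)$ for all $a,b\in\mathbb Z$;*

(c) *$D_{kn}\le kD_n$ for all $k,n\ge1$.*

*Proof.* Part (a) is immediate. For (b) we may assume $a\ge b\ge0$. The triangle inequality through $x_{n+a}$ gives $\delta_n(a+b)\le\delta_n(a)+\delta_{n+a}(b)$ and $\delta_n(a-b)\le\delta_n(a)+\delta_{n+a-b}(b)$, and (a) applies. Part (c) follows from (b), since $D_n=\max_{0\le q\le n}\delta_0(q)$. □

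**Definition 2.3.** The space $X$ has *property $(C_N)$* if, for every $z\in X$, it is a union of $N$ sets, called *cones at $z$*, on each of which

$$\rho(p,p')\le|\rho(p,z)-\rho(p',z)|+\tfrac14\min\{\rho(p,z),\rho(p',z)\}. \tag{2.2}$$

**Proposition 2.4.** *Every subset of $E$ has property $(C_N)$ with $N=17^d$. Every bounded subset of a complete connected finite-dimensional Riemannian manifold has property $(C_N)$ for some $N$.*

*Proof.* By volume comparison, the unit sphere of $E$ is covered by $17^d$ balls of radius $1/8$. If $p=z+re$ and $p'=z+r'e'$, where $e,e'$ are unit vectors and $r\ge r'\ge0$, then $\|p-p'\|\le r-r'+r'\|e-e'\|$. This gives the first assertion.

On a manifold write $p=\exp_z(re)$ with $r=\rho(p,z)$, and similarly for $p'$. Then $\rho(p,p')\le r-r'+\Lambda r'|e-e'|$, where $\Lambda$ is a common Lipschitz constant of the maps $\exp_z$, $z\in X$, on balls of radius $\operatorname{diam}X$. Cover the unit tangent sphere by sets of diameter at most $1/(4\Lambda)$. □

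**Lemma 2.5.** *Let $X$ have property $(C_N)$.*

(a) *A subset of diameter at most $r$ is a union of $4N$ sets of diameter at most $r/2$.*

(b) *If $z\in X$ and $p_1,\dots,p_k\in X\setminus\{z\}$ satisfy*

$$|\rho(p_i,p_j)-\rho(p_i,z)|\le\tfrac18\rho(p_j,z)\qquad(i<j), \tag{2.3}$$

*then $k\le2N$.*

*Proof.* (a) Fix a point $z$ of the subset. Classify its points by their cone at $z$ and by the quarter of $[0,r]$ containing their distance from $z$. Then use (2.2).

(b) Put $r_i=\rho(p_i,z)$, and suppose that $p_i,p_j$ lie in one cone at $z$, with $i<j$. If $r_j\le r_i$, then $\rho(p_i,p_j)-r_i\le-\frac34r_j$, contrary to (2.3). Hence $r_j>r_i$ and

$$r_j-2r_i\le\rho(p_i,p_j)-r_i\le r_j-\tfrac74r_i.$$

By (2.3), $\frac{14}9\le r_j/r_i\le\frac{16}7$. As $(\frac{14}9)^2>\frac{16}7$, no cone contains $p_i$ for three different indices. □

**Lemma 2.6** ([3])**.** *Let $C\subset H$ be closed and convex, and let $W:C\to C$ be nonexpansive with $F(W)\ne\emptyset$. For each $x\in C$, the means $\frac1n\sum_{k<n}W^kx$ converge weakly to a point of $F(W)$.*

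## 3. MAIN RESULTS

We begin with a length criterion in which monotonicity of distances is replaced by a bound on their variation. For a sequence $\{z_m\}$ and an integer interval $I=[a,b]$, write

$$L(I)=\sum_{a\le m<b}\rho(z_m,z_{m+1}),\qquad \operatorname{diam}I=\operatorname{diam}\{z_m:m\in I\}.$$

For a real sequence $f$, put $\operatorname{Var}_If=\sum_{a\le m<b}|f(m+1)-f(m)|$.

**Lemma 3.1.** *Let $X$ have property $(C_N)$, let $z_0,\dots,z_n\in X$, and put $f_l(m)=\rho(z_l,z_m)$. Suppose that $A\ge1$ and*

$$\operatorname{Var}_If_l\le A\operatorname{diam}I\quad\text{whenever } I\subset[0,n],\ 0\le l\le\min I. \tag{3.1}$$

*Then $L([0,n])\le(1300NA)^{2N+1}\operatorname{diam}[0,n]$.*

*Proof.* A *frame of order $k$* for $I$ is a list of two-element sets $S_1,\dots,S_k\subset[0,\min I]$ with the following properties. The two points indexed by $S_j$ are at a distance $\Delta_j>0$, and

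$$|f_l(l')-f_l(m)|\le\Delta_j/16\qquad(i<j,\ l\in S_i,\ l'\in S_j,\ m\in I).$$

Given a frame and $m\in I$, one of the points indexed by $S_j$ is at distance at least $\Delta_j/2$ from $z_m$. These points satisfy (2.3) with $z=z_m$, so $k\le2N$.

Let $\Gamma_k\ge0$ be the least constant such that $L(I)\le\Gamma_k\operatorname{diam}I$ for all $I$ having a frame of order $k$. Then $\Gamma_{2N+1}=0$, and every interval has a frame of order $0$.

Fix $I$ with a frame of order $k\le2N$. For $J\subset I$ put

$$V(J)=\sum_{i\le k}\sum_{l\in S_i}\operatorname{Var}_Jf_l,$$

and let $R(a,m)=\max_{a\le j\le m}\rho(z_a,z_j)$. Cut $I$ into consecutive blocks $[a,b]$ with shared endpoints. Given $a$, the index $b$ is the first one after $a$ with $V([a,b])>R(a,b)/32$, or $\max I$ if there is none. By (3.1),

$$\sum_{\text{blocks}}R(a,b)\le32V(I)+\operatorname{diam}I\le129NA\operatorname{diam}I. \tag{3.2}$$

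Within one block, consider the nonempty intervals

$$J_s=\{m\in[a,b-1]:2^s\le R(a,m)<2^{s+1}\},\qquad s\in\mathbb Z.$$

If $m_s=\min J_s$, then $\rho(z_a,z_{m_s})\ge2^s$, while $V([a,m])\le2^s/16$ for $m\in J_s$. Hence adding $S_{k+1}=\{a,m_s\}$ gives a frame of order $k+1$ for $J_s$.

Both $\operatorname{diam}J_s$ and the step entering $J_s$ are at most $2^{s+2}$. The numbers $2^s$ that occur have sum at most $2R(a,b)$. Indices with $R(a,m)=0$ contribute no length, and the last step of the block is at most $2R(a,b)$. Thus

$$L([a,b])\le(8\Gamma_{k+1}+10)R(a,b).$$

With (3.2), this gives $\Gamma_k+1\le1300NA(\Gamma_{k+1}+1)$. Iterating proves the lemma. □

**Theorem 3.2.** *Let $X$ have property $(C_N)$. Every nonexpansive sequence in $X$ satisfies*

$$\sum_{i=1}^nv_i\le c(N)D_n\qquad(n\ge1). \tag{3.3}$$

*Proof.* For a positive integer $u$ put

$$\mu=4Nu,\qquad\eta=2\mu\,2^{-u},\qquad A=400\mu^2,\qquad\Gamma=(1300NA)^{2N+1}.$$

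Since $\Gamma$ is a polynomial in $u$, we can fix $u$, depending only on $N$, so that

$$96\eta(\Gamma+1)\le1. \tag{3.4}$$

The argument has five steps.

*Step 1. We choose the sampling times.*

For $j\ge0$ let $\ell_j=3\cdot4^{j+1}v_{4^j}$. Choose $p_j\in[2\cdot4^{j+1},3\cdot4^{j+1}]$ to be a multiple of a minimizer in the definition of $v_{4^j}$. Then

$$\delta_{4^j}(p_j)\le\ell_j,\qquad\sum_{i<j}p_i<4^{j+1}. \tag{3.5}$$

Call an integer $q$ *admissible at level $j$* if

$$4^{j+1}\le q\le4^{j+2}\quad\text{and}\quad\delta_{4^j}(q)\le2\mu\ell_j.$$

For example, $p_j$ is admissible. Among the admissible $q$, let $q_j$ minimize

$$\inf\{n\ge0:\delta_n(q)\le\eta\ell_j\},$$

and denote the minimum by $\tau_j\in[0,\infty]$. Put

$$t_0=1,\qquad t_{j+1}=t_j+q_j,\qquad y_j=x_{t_j},\qquad w_j=\rho(y_j,y_{j+1}).$$

We have $4^j\le t_j\le4^{j+2}$. Therefore $q_jv_{4^{j+2}}\le\delta_{t_j}(q_j)\le\delta_{4^j}(q_j)$, and so

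$$\ell_{j+2}/48\le w_j\le2\mu\ell_j. \tag{3.6}$$

*Step 2. For every index $l$ and every $r>0$, fewer than $\mu$ levels $j$ satisfy*

$$j\le l-3,\qquad\tau_j>t_l,\qquad r<\ell_j\le2r. \tag{3.7}$$

Suppose that $\Lambda$ is a set of $\mu$ such levels, and let $k=\max\Lambda$. For $S\subset\Lambda$ put $n(S)=4^k+\sum_{i\in S}p_i$. By (3.5), $n(S)\le4^{k+3}\le t_l$. By (3.5) and Proposition 2.2, the points $x_{n(S)}$ form a set of diameter at most $2\mu r$.

Applying Lemma 2.5(a) $u$ times, we cover this set by $(4N)^u<2^\mu$ sets of diameter at most $\eta r$. Hence there are $S\ne S'$ with $\rho(x_{n(S)},x_{n(S')})\le\eta r$.

Let $j$ be the largest element of the symmetric difference of $S$ and $S'$. Then

$$q:=|n(S)-n(S')|=p_j+\sum_{i\in\Lambda,\ i<j}\epsilon_ip_i,\qquad\epsilon_i\in\{-1,0,1\}.$$

By (3.5), $q\in[4^{j+1},4^{j+2}]$ and $\delta_{4^j}(q)\le2\mu r\le2\mu\ell_j$. Thus $q$ is admissible at level $j$. Moreover, $\delta_{t_l}(q)\le\eta r\le\eta\ell_j$. It follows that $\tau_j\le t_l$, contrary to (3.7).

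*Step 3. For $I=[a,b]$ and $l\ge b$, the function $f(j)=\rho(y_j,y_l)$ satisfies*

$$\operatorname{Var}_If\le393\mu^2\operatorname{diam}I+96\eta L(I). \tag{3.8}$$

Here and in Step 4, lengths and diameters refer to $\{y_j\}$. Put $\Delta=\operatorname{diam}I$. Shifting both times by $q_j$, we obtain

$$f(j+1)\le\rho(x_{t_j+q_j},x_{t_l+q_j})+\delta_{t_l}(q_j)\le f(j)+\delta_{t_l}(q_j). \tag{3.9}$$

We estimate the sum of the positive increments $f(j+1)-f(j)$, $a\le j<b$. The first two and the last two indices contribute at most $4\Delta$. Every other index satisfies $j\le l-3$ and, by (3.6),

$$\ell_j\le48w_{j-2}\le48\Delta.$$

Among these indices, those with $\tau_j\le t_l$ contribute at most $\eta\sum\ell_j\le48\eta L(I)$, by (3.9).

Group the indices with $\tau_j>t_l$ by the interval $(48\Delta2^{-i-1},48\Delta2^{-i}]$, $i\ge0$, that contains $\ell_j$; those with $\ell_j=0$ contribute nothing. Step 2 shows that their $\ell_j$ have sum at most $96\mu\Delta$. Each increment is at most $w_j\le2\mu\ell_j$, so these indices contribute at most $192\mu^2\Delta$.

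Finally, $\operatorname{Var}_If$ is at most $\Delta$ plus twice the sum of the positive increments. This proves (3.8).

*Step 4. For every finite interval $I$,*

$$L(I)\le\Gamma\operatorname{diam}I. \tag{3.10}$$

We use induction on the number of steps of $I=[a,b]$, the case $a=b$ being trivial. Removing the last step of a subinterval $J\subset I$ and using the induction hypothesis gives $L(J)\le(\Gamma+1)\operatorname{diam}J$. By (3.4) and (3.8), the reversed sequence $y_b,y_{b-1},\dots,y_a$ satisfies (3.1) with the constant $A$. Lemma 3.1 now gives (3.10).

*Step 5. We deduce (3.3).*

Let $4^k\le n<4^{k+1}$. Since $v_i$ is nonincreasing, $\sum_{i\le n}v_i\le\frac14\sum_{j\le k}\ell_j$. Also $\ell_0+\ell_1\le60D_1$. If $k\ge2$, then $t_{k-1}\le4n$, and (3.6) and (3.10) yield

$$\sum_{j=2}^k\ell_j\le48\sum_{j=0}^{k-2}w_j\le48\Gamma D_{4n}\le192\Gamma D_n.$$

Hence (3.3) holds with $c(N)=15+48\Gamma$. □

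**Theorem 3.3.** *Let $X$ have property $(C_N)$, and let $\{x_n\}\subset X$ be a nonexpansive sequence of finite diameter $D$. Let $\psi$ be a 1-Lipschitz mapping of $X$ into a Banach space, and put*

$$\sigma_n=\frac1n\sum_{i=0}^{n-1}\psi(x_i),\qquad\bar\sigma_n=\frac1n\sum_{i=1}^n\sigma_i.$$

*Then:*

(i) $\sum_{k\ge0}\operatorname{diam}\{\sigma_n:2^k\le n\le2^{k+1}\}\le c(N)D$;

(ii) $\sum_{n\ge1}\|\bar\sigma_{n+1}-\bar\sigma_n\|\le c(N)D$;

(iii) *for $0<\varepsilon\le D$, the sequence $\{\sigma_n\}$ has at most $c(N)(D/\varepsilon)\log(2D/\varepsilon)$ fluctuations of size $\varepsilon$.*

*In particular, for $X\subset E$ and $\psi(x)=x$ these estimates hold with a constant $c(d)$.*

*Proof.* Put $a_n=\psi(x_n)$, $b_j=2^jv_{2^j}$ and $e_k=\sum_{j\le k}2^{j-k}b_j$. By Theorem 3.2,

$$\sum_ke_k=2\sum_jb_j\le4\sum_nv_n\le c(N)D. \tag{3.11}$$

*Step 1. We average over the almost periods.*

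Let $h_j\le2^j$ be a minimizer in the definition of $v_{2^j}$, and define

$$(\mathcal A_ja)_n=\frac1{h_j}\sum_{i=0}^{h_j-1}a_{n+i},\qquad a^{(j)}=\mathcal A_j\cdots\mathcal A_0a.$$

Note that $a^{(0)}=a$. The increments of $\mathcal A_ja$ are $(a_{n+h_j}-a_n)/h_j$. The operators $\mathcal A_i$ commute and are averages of forward shifts. Hence

$$\|a^{(j)}_{n+1}-a^{(j)}_n\|\le v_{2^j},\qquad\|a^{(j)}_n-a^{(j+1)}_n\|\le b_j\qquad(n\ge2^j). \tag{3.12}$$

The second inequality follows from the first, because the mean shift in $\mathcal A_{j+1}$ is less than $2^j$.

Put $g_k=a^{(k)}_{2^k}$. The point $g_{k+1}$ is an average of points $a^{(k)}_n$ with $2^{k+1}\le n<2^{k+2}$. Therefore

$$\|g_{k+1}-g_k\|\le3b_k. \tag{3.13}$$

*Step 2. If $2^k\le m<m+h\le2^{k+1}$, then*

$$\Big\|\sum_{n=m}^{m+h-1}(a_n-g_k)\Big\|\le6\sum_{i\le k}b_i\min\{h,2^i\}. \tag{3.14}$$

Choose $J\le k$ with $2^J\le h<2^{J+1}$. For $0\le j<J$, telescoping gives

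$$\sum_{n=m}^{m+h-1}\big(a^{(j)}_n-a^{(j+1)}_n\big)=\frac1{h_{j+1}}\sum_{0\le l<i<h_{j+1}}\big(a^{(j)}_{m+l}-a^{(j)}_{m+h+l}\big).$$

Comparing $a^{(j)}$ with $a^{(J)}$ by (3.12), we see that each difference on the right has norm at most $2\sum_{i=j}^Jb_i$. The whole expression therefore has norm at most $2^{j+1}\sum_{i=j}^Jb_i$. Summed over $j<J$, these bounds give at most $4\sum_{i\le J}2^ib_i$.

By (3.12) we also have $\|a^{(J)}_n-g_k\|\le\sum_{i=J}^kb_i$ for $2^k\le n\le2^{k+1}$. Since $h\le2\min\{h,2^i\}$ for $i\ge J$, inequality (3.14) follows.

*Step 3. We prove* (i) *and* (ii).

Let $\alpha_k=\|\sigma_{2^k}-g_k\|$ and $\gamma_k=\max_{2^k\le n\le2^{k+1}}\|\sigma_n-g_k\|$. From the identity

$$n(\sigma_n-g_k)=2^k(\sigma_{2^k}-g_k)+\sum_{i=2^k}^{n-1}(a_i-g_k),$$

together with (3.13) and (3.14), we get

$$\gamma_k\le\alpha_k+6e_k,\qquad\alpha_{k+1}\le\tfrac12\alpha_k+6e_k.$$

As $\alpha_0\le D$, (3.11) gives $\sum_k\gamma_k\le c(N)D$. The $k$th diameter $\omega_k$ in (i) is at most $2\gamma_k$, which proves (i).

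For $2^k\le n<2^{k+1}$,

$$\|\bar\sigma_{n+1}-\bar\sigma_n\|\le\frac1{n(n+1)}\sum_{i=1}^n\|\sigma_{n+1}-\sigma_i\|\le2^{-k}\sum_{j\le k}2^{j+1-k}\omega_j.$$

Thus the sum in (ii) is at most $4\sum_j\omega_j$.

*Step 4. We prove* (iii).

Let $s$ be the least integer with $2^{-s}D\le\varepsilon/3$. On $[2^k,2^{k+1}]$ place a grid of spacing $h=\max\{1,2^{k-s}\}$. Since $\|\sigma_{n+1}-\sigma_n\|\le D/(n+1)$, rounding $n$ down to the grid changes $\sigma_n$ by at most $\varepsilon/3$. For consecutive grid points,

$$\sigma_{m+h}-\sigma_m=\frac1{m+h}\sum_{n=m}^{m+h-1}(a_n-\sigma_m).$$

By (3.14), the length of $\sigma$ along the $k$th grid is at most

$$\gamma_k+6\sum_{i\le k}b_i\min\{1,2^{i-k+s}\}.$$

The length along all the grids is therefore at most $\sum_k\gamma_k+6(s+2)\sum_ib_i\le c(N)D\log(2D/\varepsilon)$. Each fluctuation of size $\varepsilon$ uses more than $\varepsilon/3$ of this length, and different fluctuations use disjoint parts of it. □

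We turn to *polyhedral* norms. These are the norms of the form

$$\|x\|=\max_{1\le i\le m}|f_i(x)|, \tag{3.15}$$

where $f_1,\dots,f_m$ are linear functionals on $E$. Necessarily $d\le m$.

**Lemma 3.4.** *Assume (3.15), and put $P=((2m)^m)!$. There is an integer $Q$, depending only on $m$, such that every nonexpansive sequence in $E$ satisfies*

$$P\delta_0(P)-\delta_0(P^2)\le c(m)\,\xi,\qquad\text{where }\ \xi=\sum_{q=1}^Q\big(\delta_0(q)-\delta_Q(q)\big).$$

*Proof.* Put $k=2m$, $R=k\lceil2\log_2P\rceil$, $o=2^Rk^{m+1}$ and $Q=2o$. For $0\le n,n'\le Q$,

$$\delta_0(n-n')-\xi\le\|x_n-x_{n'}\|\le\delta_0(n-n'). \tag{3.16}$$

We first find integers $g_1,\dots,g_k$ with $1\le|g_i|\le k^m$ and

$$\sum_i\delta_0(g_i)-\delta_0\Big(\sum_ig_i\Big)\le k\xi. \tag{3.17}$$

If $x_n=x_{n'}$ for some $0\le n<n'\le k^m$, take every $g_i=n'-n$. Otherwise define strict partial orders on $\{0,\dots,k^m\}$ by

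$$n\prec_in'\iff f_i(x_{n'}-x_n)=\|x_{n'}-x_n\|>0.$$

Any two distinct indices are comparable in one of these $m$ orders. Assign to each index the $m$ cardinalities of the longest chains ending at it. Distinct indices receive distinct vectors, so some order has a chain of $k+1$ elements. Distances add along this chain. By (3.16), its successive differences satisfy (3.17).

For a vector $\nu=(\nu_1,\dots,\nu_k)$ of nonnegative integers put

$$\Phi(\nu)=\sum_i\nu_i\delta_0(g_i)-\delta_0\Big(\sum_i\nu_ig_i\Big).$$

By Proposition 2.2(b), $\Phi$ is nondecreasing in each coordinate. We claim that if $\max_i\nu_i\le2^R$, then doubling some nonempty set of coordinates gives a vector $\nu'$ with

$$\Phi(\nu')\le2\Phi(\nu)+2\xi. \tag{3.18}$$

For $0\le l\le k$, let $G_l=\sum_{i\le l}\nu_ig_i$ and $\Lambda_l=\sum_{i\le l}\nu_i\delta_0(g_i)$. Choose $\phi_l\in\{\pm f_1,\dots,\pm f_m\}$ whose value at $x_{o+G_k-G_l}-x_{o-G_l}$ is the norm of that vector. All these indices lie in $[0,Q]$, so this norm is at least $\Lambda_k-\Phi(\nu)-\xi$. On the other hand, $\|x_o-x_{o-G_l}\|\le\Lambda_l$ and $\|x_{o+G_k-G_l}-x_o\|\le\Lambda_k-\Lambda_l$. Hence

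$$\phi_l(x_o-x_{o-G_l})\ge\Lambda_l-\Phi(\nu)-\xi,$$

$$\phi_l(x_{o+G_k-G_l}-x_o)\ge\Lambda_k-\Lambda_l-\Phi(\nu)-\xi.$$

As $k+1>2m$, there are $l<l'$ with $\phi_l=\phi_{l'}$. Adding the first inequality for $l'$ to the second for $l$, we obtain

$$\delta_0(G_k+G_{l'}-G_l)\ge\Lambda_k+\Lambda_{l'}-\Lambda_l-2\Phi(\nu)-2\xi.$$

This is (3.18), with the coordinates $l+1,\dots,l'$ doubled.

Start from $(1,\dots,1)$ and apply (3.18) $R$ times. The resulting vector has $\Phi(\nu)\le2^R(k+2)\xi$, and some coordinate satisfies $\nu_i\ge2^{R/k}\ge P^2$. Since $|g_i|$ divides $P$ and $\Phi$ is monotone,

$$P\delta_0(P)-\delta_0(P^2)\le\frac{P^2}{|g_i|}\delta_0(g_i)-\delta_0(P^2)\le\Phi(\nu).\qquad\square$$

**Theorem 3.5.** *Assume (3.15), and put $P=((2m)^m)!$. Every nonexpansive sequence in $E$ satisfies*

$$\sum_{i=0}^n\|x_{i+P}-x_i\|\le c(m)D_n\qquad(n\ge1). \tag{3.19}$$

*In particular, if the sequence is bounded, each subsequence $\{x_{r+iP}\}_{i\ge0}$ has finite length.*

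*Proof.* Put $s_h(n)=\delta_n(h)/h$. This is nonincreasing in $n$, and $s_{kh}(n)\le s_h(n)$ for positive integers $k$.

*Step 1. There is $c_1=c_1(m)$ such that, for all $h\ge1$ and $a\ge0$,*

$$\sum_{n\ge a}\big(s_{Ph}(n)-s_{P^2h}(n)\big)\le c_1\delta_a(h). \tag{3.20}$$

Lemma 3.4, applied to the nonexpansive sequence $\{x_{n+ih}\}_{i\ge0}$, gives

$$P^2h\big(s_{Ph}(n)-s_{P^2h}(n)\big)\le c(m)\sum_{q=1}^Q\big(\delta_n(qh)-\delta_{n+Qh}(qh)\big).$$

On summing over $n\ge a$, the $q$th term telescopes to at most $Qh\,\delta_a(qh)\le Q^2h\,\delta_a(h)$. This proves (3.20).

*Step 2. For $j\ge0$ and $n\ge P^j$,*

$$s_{P^{j+2}}(n)\le v_{P^j}+\tfrac12s_P(n). \tag{3.21}$$

Let $q\le P^j$ be a minimizer in the definition of $v_{P^j}$, and write $P^{j+1}=aq+b$ with $0\le b<q$. Then

$$\delta_n(P^{j+2})\le aP\,\delta_n(q)+b\,\delta_n(P)\le P^{j+2}v_{P^j}+P^{j+1}s_P(n).$$

Since $P\ge2$, (3.21) follows.

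*Step 3. We sum over the scales.*

Fix an integer $\kappa\ge0$ with $2c_1P^{-\kappa}\le\frac14$, and put $n_j=P^{j+\kappa}$. For $J\ge1$ let $\Sigma=\sum_{0\le n<n_J}s_P(n)$. If $n<n_0$, then $s_P(n)\le D_1$. If $n_j\le n<n_{j+1}$, write

$$s_P(n)=\sum_{i=0}^j\big(s_{P^{i+1}}(n)-s_{P^{i+2}}(n)\big)+s_{P^{j+2}}(n).$$

By (3.20) and (3.21),

$$\Sigma\le n_0D_1+c_1\sum_{i=0}^{J-1}\delta_{n_i}(P^i)+\tfrac12\Sigma+P^{\kappa+1}\sum_{j=0}^{J-1}P^jv_{P^j}.$$

We have $\delta_{n_0}(1)\le D_1$, and for $i\ge1$,

$$\delta_{n_i}(P^i)\le P^is_P(n_i)\le2P^{-\kappa}\sum_{n_{i-1}\le n<n_i}s_P(n).$$

So the second term on the right is at most $c_1D_1+\frac14\Sigma$. By Theorem 3.2 with $N=17^m$,

$$\sum_{j=0}^{J-1}P^jv_{P^j}\le2\sum_{n=1}^{P^{J-1}}v_n\le c(m)D_{P^{J-1}}.$$

Therefore $\Sigma\le c(m)D_{P^{J-1}}$. Choosing $J$ with $P^{J-1}\le n<P^J$ gives (3.19). □

**Corollary 3.6.** *Let $u$ be a bounded orbit, of diameter $D$, of a nonexpansive semigroup on a subset of $E$.*

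(i) *The curve $\bar\sigma$ in (1.1) has length at most $c(d)D$.*

(ii) *For $0<\varepsilon\le D$, the curve $\sigma$ has at most $c(d)(D/\varepsilon)\log(2D/\varepsilon)$ fluctuations of size $\varepsilon$.*

(iii) *If the norm has the form (3.15), then $u$ has length at most $c(m)D$.*

*Proof.* For $h>0$, the sequence $x_n=u(nh)$ is nonexpansive, and its diameter tends to $D$ as $h\to0$. Its first and second means of index $\lceil t/h\rceil$ tend to $\sigma(t)$ and $\bar\sigma(t)$, by convergence of Riemann sums and bounded convergence. Applying Theorem 3.3 to any finite set of times and letting $h\to0$ gives (i) and (ii).

Under (3.15), Theorem 3.5 gives $\sum_i\|u((i+1)Ph)-u(iPh)\|\le c(m)D$ for every $h>0$. Since $u$ is continuous, (iii) follows. □

**Corollary 3.7.** *Assume (3.15). Let $C\subset E$ be convex, let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $0<\beta<1$. For $x_0\in C$, the iteration $x_{n+1}=(1-\beta)x_n+\beta Tx_n$ satisfies*

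$$\sum_{n\ge0}\|x_n-Tx_n\|\le c(m,\beta)\operatorname{dist}(x_0,F(T)),\qquad\|x_n-Tx_n\|=o(1/n).$$

*Proof.* The sequence is nonexpansive and has diameter at most $2\operatorname{dist}(x_0,F(T))$. We pass from the period $P$ to the period $1$ by an argument of Ishikawa's type [10].

Put $\Delta_n=x_{n+1}-x_n=\beta(Tx_n-x_n)$. Then $\|\Delta_{i+1}-(1-\beta)\Delta_i\|\le\beta\|\Delta_i\|$. Fix $n$, and take a functional $\phi$ of norm one with $\phi(\Delta_{n+P})=\|\Delta_{n+P}\|$. For $i\ge n$, the numbers $\epsilon_i=\|\Delta_n\|-\phi(\Delta_i)\ge0$ satisfy $\epsilon_{i+1}\ge(1-\beta)\epsilon_i$. Summing over $n\le i<n+P$, we get

$$P\|\Delta_n\|\le\|x_{n+P}-x_n\|+P(1-\beta)^{-P}\big(\|\Delta_n\|-\|\Delta_{n+P}\|\big).$$

Now sum over $n$ and use Theorem 3.5. The last assertion holds because $\|\Delta_n\|$ is nonincreasing and summable. □

We return to the problem of [15]. There the mappings $V_i$ below are the resolvents of the mixed equilibrium problems, they are assumed firmly nonexpansive, and $F(V_i)$ is the solution set of the $i$th problem.

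**Corollary 3.8.** *Let $\dim H=d<\infty$ and let $C\subset H$ be closed and convex. Let $V_1,\dots,V_k:C\to C$ be firmly nonexpansive, $B:H\to H$ be $\alpha$-inverse strongly monotone, $M$ be maximal monotone, and $\mathscr T$ be a nonexpansive semigroup on $C$. Suppose that*

$$\mathscr G=F(\mathscr T)\cap\bigcap_{i=1}^kF(V_i)\cap(B+M)^{-1}(0)\ne\emptyset.$$

*Fix $t>0$, $\lambda\in(0,2\alpha]$ and $x_0=\sigma_0=\bar\sigma_0\in C$. With $P_C$ the metric projection, define for $n\ge0$*

$$\begin{cases}y_n=(I+\lambda M)^{-1}(I-\lambda B)V_k\cdots V_1x_n,\\[2pt] x_{n+1}=\frac1t\int_0^tT(s)P_Cy_n\,ds,\\[2pt] \sigma_{n+1}=\frac{n\sigma_n+x_n}{n+1},\qquad\bar\sigma_{n+1}=\frac{n\bar\sigma_n+\sigma_{n+1}}{n+1}.\end{cases} \tag{3.22}$$

*Then $\{\bar\sigma_n\}$ converges to a point of $\mathscr G$, and*

$$\sum_{n\ge0}\|\bar\sigma_{n+1}-\bar\sigma_n\|\le c(d)\operatorname{dist}(x_0,\mathscr G).$$

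*Proof.* Write $x_{n+1}=Wx_n$ and fix $p\in\mathscr G$. Each of the factors $V_i$, $R=(I+\lambda M)^{-1}(I-\lambda B)$, $P_C$ and $S=\frac1t\int_0^tT(s)\,ds$ is nonexpansive and fixes $p$. Hence $\mathscr G\subset F(W)$.

Conversely, let $Wx=x$. Then no factor decreases the distance to $p$ during the computation of $Wx$. Firm nonexpansiveness gives $V_ix=x$ for all $i$, and $P_Cy=y$ for $y=Rx$. Moreover,

$$\frac1t\int_0^t\|T(s)y-Sy\|^2ds=\frac1t\int_0^t\|T(s)y-p\|^2ds-\|Sy-p\|^2\le0.$$

So $T(s)y=y$ on $[0,t]$, and hence for all $s$. Thus $x=Sy=y=Rx$. Since $F(R)=(B+M)^{-1}(0)$, we conclude that $F(W)=\mathscr G$.

The orbit has diameter at most $2\operatorname{dist}(x_0,\mathscr G)$. Lemma 2.6 and Theorem 3.3(ii) complete the proof. □

The constant in Corollary 3.8 is independent of the operators, of their number, and of $t$ and $\lambda$. The limit need not be the particular solution selected by the viscosity scheme of [15].

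**Remark 3.9.** The following examples show the limits of these results.

(a) *The second averaging and the logarithm are needed.* In the Euclidean plane let $u(t)=e^{it}$, so that $|\sigma(t)|\le2/t$. For $t\ge20$ and $0<h\le1$,

$$|\sigma(t+h)-\sigma(t)|\ge\frac{2\sin(h/2)-h|\sigma(t)|}{t+h}>\frac h{2t}.$$

Thus $\sigma$ has infinite length. For $\varepsilon<1/40$, the steps $h=2\varepsilon t$ with $20\le t\le1/(2\varepsilon)$ give at least $\frac1{2\varepsilon}\log\frac1{40\varepsilon}$ fluctuations of size $\varepsilon$. Fine sampling gives the same lower bound for mappings.

(b) *The polyhedral results do not hold for all norms.* The same rotation has an orbit of infinite length. If $T$ is the rotation by $\theta\in(0,\pi)$, $\beta=\frac12$ and $\|x_0\|=1$, the sum in Corollary 3.7 equals $2\sin(\theta/2)/(1-\cos(\theta/2))$. This is unbounded as $\theta\to0$.

(c) *Compactness cannot replace finite dimension.* In $\ell_2$ let $T(t)e_k=\exp(-2^{-k}t)e_k$ and $x=\sum_{k\ge1}e_k/k$. The orbit of $x$ is relatively compact. The $k$th coordinate of $\bar\sigma(t)$ is $\chi(2^{-k}t)/k$, where $\chi$ is a fixed strictly decreasing function. Hence $\bar\sigma$ has length at least $(\chi(1)-\chi(2))/k$ on $[2^k,2^{k+1}]$, and its total length is infinite.
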